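\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pp}{{\bf P}}
\newcommand{\sect}[1]{\vspace{2mm}\begin{center}{\sc #1}\end{center}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Exponential Orlicz Spaces as Ranges of Lacunary Series:\\
a Gap between $\exp L^2$ and $\exp L$.}\\
\vspace{4mm}
{\bf Abstract}
\end{center}

{\it Let $E$ be a set of characters whose $\Lambda(p)$ constants are $o(p)$. We prove that every limit law of $L_2$-bounded real polynomials with spectrum in $E$, whose largest coefficients tend to zero, is a mixture of centered Gaussian laws with bounded variances. The condition $O(p)$ is not enough.

It follows that for $1<m<2$ the space $\exp L^m$ is never the smallest rearrangement invariant space containing all square summable series over a set of characters, although $\exp L^2$ and $\exp L$ both occur in this way. For Rademacher chaos of bounded order, over an arbitrary index set, the values of $m$ which occur are exactly $2/d$, $d=1,2,\dots$}

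\vspace{2mm}
{\it Mathematics Subject Classification:} 42A55, 43A46, 46E30, 60F05.

\sect{1. INTRODUCTION.}

Let $\Omega$ be a compact abelian group with Haar probability $\Pp$ and expectation $\E$. Its dual group $\Gamma$ is written additively, and $e_x$ is the character corresponding to $x\in\Gamma$. The main examples are the trigonometric and Walsh systems. For $E\subset\Gamma$, an {\it $E$-polynomial} is a finite sum $f=\sum_{x\in E}\hat f(x)e_x$. Put
$$
|f|_p=(\E|f|^p)^{1/p},\qquad \Lambda_p(E)=\sup |f|_p/|f|_2,\quad p\ge2,
$$
the supremum being over nonzero $E$-polynomials. The norm of $\ell_r(\Gamma)$ is denoted by $\|\cdot\|_r$.

Let $\Psi$ be the class of nondecreasing unbounded functions $\psi:[2,\infty)\to[1,\infty)$ for which $p\log\psi(p)$ is convex. As in Ostrovsky's paper [16], the space $G(\psi)$ is defined by the norm
$$
\|f\|_{G(\psi)}=\sup_{p\ge2}|f|_p/\psi(p),
$$
and $G^0(\psi)$ is the closure of the bounded functions in it. For $\psi(p)=p^{1/m}$ we write $G_m$. This is the classical Orlicz space $\exp L^m$.

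A rearrangement invariant (r.i.) space will mean an r.i. Banach function space $X$ on $(0,1)$ with the Fatou property. For a function on $\Omega$ we put $\|f\|_X=\|f^*\|_X$, where $f^*$ is the decreasing rearrangement of $|f|$.

{\bf Definition.} {\it A set $E$ is a $\Lambda(X)$ set if $\|f\|_X\le C|f|_2$ for all $E$-polynomials. The space $X$ is the exact range of $E$ if, in addition, $X\subset Y$ for every r.i. space $Y$ for which $E$ is a $\Lambda(Y)$ set.}

We ask which exponential spaces are exact ranges. By the theorem of Rodin and Semenov [17], $G_2$ is the exact range of the Rademacher system. Astashkin [2] obtained $G_1$ for the chaos of order two, and the chaos of order $d$ gives $G_{2/d}$. The growth exponents $1/m$ in these examples are half-integers. Ostrovsky remarked that the operators known to him had $L_p$ norms growing with exponent $0$, $1/2$ or $1$ [16, Section 3], and he built variables of the classes $G_m$ from Rademacher series and their products. It is natural to ask whether the half-integers are forced.

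If only the growth of norms is measured, they are not. For every $0<m\le2$ there is a Rademacher chaos of bounded order which is $\Lambda(G_m)$ and is not $\Lambda(G_{m'})$ for any $m'>m$; see Blei [5, Chapter XIII], and also [3]. In the same way, Bourgain [8] separated the $\Lambda(L_p)$ classes for $p>2$, and Ryou [19] did so for a large family of Orlicz spaces.

For exact ranges the answer is different. We prove that for each $1<m<2$ there is a single r.i. space $Y\subsetneq G_m$ such that every $\Lambda(G_m)$ set, in every group, is a $\Lambda(Y)$ set (Theorem 2). Thus among the spaces $G_m$ with $m\ge1$, only $G_1$ and $G_2$ are exact ranges (Theorem 3). The reason is a central limit theorem which holds whenever $\Lambda_p(E)=o(p)$, with no gap or arithmetic hypothesis (Theorem 1). Section 3 decides when the limit is a single normal law. Section 4 finds all the spaces $G(\psi)$, $\psi\in\Psi$, which are exact ranges of Rademacher chaos of bounded order. For general sets of characters, the case $m<1$, $2/m\notin\mathbb N$ is left open.

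{\it Remark 1.} Constants $C,c$ may change from line to line. A finite family $(z_i)$ in $\Gamma$ is {\it quasi-independent} if $\sum\sigma_iz_i\ne0$ whenever $\sigma_i\in\{0,\pm1\}$ are not all zero. Equivalently, its subfamilies have distinct sums.

\sect{2. MAIN RESULTS.}

{\bf Theorem 1.} {\it Let $\psi:[2,\infty)\to[1,\infty)$ be nondecreasing, with $\psi(p)=o(p)$. There is $T=T(\psi)$ with the following property. Let $E_n$ be sets of characters, possibly of different groups, with $\Lambda_p(E_n)\le\psi(p)$ for all $p\ge2$. Let $f_n$ be real $E_n$-polynomials with
$$
|f_n|_2\le1,\qquad \|\hat f_n\|_\infty\to0 .
$$
Then there are real polynomials $V_n$ such that $\limsup_n\|\hat V_n\|_1\le T$ and, for every integer $q\ge1$,
$$
\big\|\widehat{f_n^{2q-1}}\big\|_\infty\to0,\qquad
\big\|\widehat{f_n^{2q}}-(2q-1)!!\,\widehat{V_n^q}\big\|_\infty\to0. \eqno(1)
$$
Every subsequence of $(f_n)$ has a further subsequence which converges in law, with all moments, to $\sqrt V\gamma$. Here $0\le V\le T$, and $\gamma$ is a standard normal variable independent of $V$.}

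{\it Remark 2.} For Hadamard lacunary series the central limit theorem is due to Salem and Zygmund [20]. Variance mixtures appear in the Erd\H os--Fortet example; see [1]. The closest earlier work is that of Blei and Janson [6]. They proved normal limit theorems for sparse Rademacher chaos under combinatorial conditions, and observed that the finite sums can have much heavier tails than their limit. Theorem 1 covers all Sidon sets, since these satisfy $\Lambda_p=O(\sqrt p)$ by [18]. To our knowledge it is new even in that case.

The proof joins short additive relations into long chains. Such chains were used for locally correctable codes by Kothari and Manohar [13]. We count them by the familiar Markov chain argument for the Blakley--Roy inequality [4]. The decisive point is that few reorderings of a chain are again chains, so that one obtains almost $p!$ different terms in a $p$-th moment.

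Two lemmas of a classical kind are needed. The first is a variant of Rudin's counting arguments [18]. The second is a weighted form of the theorem of K\H ov\'ari, S\'os and Tur\'an [12] and its extension by Erd\H os [10].

{\bf Lemma 1.} {\it Let $E\subset\Gamma$, and let $s,j\ge1$ be integers.

{\rm(A)} For any $c,z_1,\dots,z_s\in\Gamma$, at most $52s\Lambda_{2s}(E)^2$ points of $E$ have the form $c+\sum_{i\in I}z_i$.

{\rm(B)} If $js\ge2$ and $E\supset A_1+\dots+A_j$, where all $|A_i|\ge3^{js}$, then $\Lambda_{js}(E)\ge2^{-j}s^{j/2}/13$.}

{\bf Proof.} Divide the unit circle into $Q$ equal arcs. The characters $e_{z_1},\dots,e_{z_s}$ then divide $\Omega$ into at most $Q^s$ cells. Translating a largest cell so that it contains the identity gives
$$
\Pp\big(|e_{z_i}-1|\le2\pi/Q\ \hbox{for all }i\big)\ge Q^{-s}. \eqno(2)
$$

(A) Let $S$ be the set of points in question, and take $Q=13s$. On the set in (2) we have $|e_{x-c}-1|\le1/2$ for $x\in S$, so $|\sum_{x\in S}e_x|\ge|S|/2$. Hence $(13s)^{-1/2}|S|/2\le\Lambda_{2s}(E)|S|^{1/2}$.

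(B) Choose $s$-element sets $B_i\subset A_i$ which together form a quasi-independent family. This can be done one element at a time, since each choice must avoid at most $3^{js-1}$ values. The $E$-polynomial $F=\prod_i\sum_{z\in B_i}e_z$ has $|F|_2=s^{j/2}$. By (2) with $Q=13$, we have $|F|\ge(s/2)^j$ with probability at least $13^{-js}$. $\Box$

{\bf Lemma 2.} {\it Let $\mu_1,\dots,\mu_j$ be discrete measures of mass at most $1$, with all atoms at most $\tau$. If a subset $B$ of the product space contains no box $A_1\times\dots\times A_j$ with all $|A_i|=T$, then}
$$
(\mu_1\times\dots\times\mu_j)(B)\le(jT^2\tau)^{1/T^j}.
$$

{\bf Proof.} Let $\theta$ be the left side. Apply H\"older's inequality with exponent $T$ once for each coordinate, replacing that coordinate by $T$ copies. This shows that the arrays $(x_{i,t})_{i\le j,\,t\le T}$ with $\prod_i\{x_{i,1},\dots,x_{i,T}\}\subset B$ have product measure at least $\theta^{T^j}$. In each such array $x_{i,t}=x_{i,t'}$ for some $i$ and $t\ne t'$. These coincidences have measure at most $jT^2\tau$. $\Box$

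{\bf Proof of Theorem 1.} Choose an integer $s_0$ with $\psi(2s_0)<s_0/52$, and put $T=3^{2s_0}$. We omit the index $n$; all limits refer to $n\to\infty$. We may assume that $f\ne0$ and that $E$ is the support of $a=|\hat f|$. Since $f$ is real, $a$ is even and $E=-E$. By Lemma 1(B),
$$
E\ \hbox{contains no set }A+B\hbox{ with }|A|=|B|=T. \eqno(3)
$$
Parseval's identity and H\"older's inequality give, for functions $a_i$ supported in $E$,
$$
\|a_1*\dots*a_k\|_2\le\psi(2k)^k\prod_i\|a_i\|_2. \eqno(4)
$$

a) {\it Unpaired tuples.} Put
$$
\delta=\|a\|_\infty,\qquad \eta=1/\log(e/\delta),\qquad D=\{u:(a*a)(u)\ge\eta\}.
$$
Then $\eta\to0$. By (4), $|D|\le\psi(4)^4\eta^{-2}$, so $\delta|D|^k\to0$ for every $k$.

The weight of a tuple $x\in E^k$ is $w(x)=\prod_i a(x_i)$. Call the tuple {\it unpaired} if $x_i+x_j\notin D$ for all $i\ne j$. Subtuples inherit this property. Let $b_k(u)$ be the total weight of the unpaired $k$-tuples with sum $u$. In steps b)--e) we prove that
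$$
\|b_k\|_\infty\to0\quad\hbox{for every }k\ge1. \eqno(5)
$$

We have $\|b_1\|_\infty=\delta$ and $\|b_2\|_\infty\le\eta$. Suppose that $k\ge3$ is the least index for which (5) fails. After passing to a subsequence, there are a constant $\kappa\in(0,1)$ and elements $u_0=u_0(n)$ with $\beta:=b_k(u_0)\ge\kappa$. Let $\mathcal R$ be the set of unpaired $k$-tuples with sum $u_0$. The probability $\mu=w/\beta$ on $\mathcal R$ is invariant under permutations of the coordinates.

b) {\it The first coordinate does not predict the others.} We show that for every nonzero $(\sigma_3,\dots,\sigma_k)\in\{0,\pm1\}^{k-2}$,
$$
\sup_{\phi:E\to\Gamma}\ \mu\Big\{\sum_{i=3}^k\sigma_ix_i=\phi(x_1)\Big\}\to0. \eqno(6)
$$
Since $\beta\ge\kappa$, it is enough to estimate the weight of this event. Put $S=\{i:\sigma_i\ne0\}$, $j=|S|$ and $l=k-1-j$. Then $1\le j,l\le k-2$.

Suppose first that the nonzero signs are equal. Changing the sign of $\phi$ if necessary, take them to be $+1$. The weight is at most
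$$
\sum_{c\in E}a(c)\,b_j(\phi(c))\,b_l(u_0-c-\phi(c))
\le\Big(\sum_{u,v:\ u_0-u-v\in E}b_j(u)^2b_l(v)^2\Big)^{1/2}.
$$
Here we used the Cauchy--Schwarz inequality and the injectivity of the map $c\mapsto(\phi(c),u_0-c-\phi(c))$. The measures $b_j^2$ and $b_l^2$ have bounded mass by (4). Their largest atoms tend to zero by the minimality of $k$. By (3), the set of summation contains no $T\times T$ box. Lemma 2, after normalization, shows that the right side tends to zero.

Now let the signs be arbitrary, and fix $\tau>0$. For $u\in\Gamma$ put
$$
a_u=a\,1_{\{\phi=u\}},\qquad
H_u=\{v:(a_u*a^{*l})(u_0-v)>\tau\|a_u\|_2\}.
$$
By (4), $|H_u|\le\psi(2k)^{2k}\tau^{-2}$. The tuples with $\sum_{i\in S}x_i\in H_{\phi(x_1)}$ are therefore covered by at most $\psi(2k)^{2k}\tau^{-2}$ events of the type just treated. Their weight tends to zero uniformly in $\phi$.

For the other tuples of the event, fix $(x_i)_{i\in S}$ and put $u=\sum_S\sigma_ix_i$, $v=\sum_Sx_i$. Then $\phi(x_1)=u$ and $v\notin H_u$. Summation over $x_1$ and the remaining $l$ coordinates contributes at most $(a_u*a^{*l})(u_0-v)\le\tau\|a_u\|_2$. As $a$ is even, the total weight is at most
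$$
\tau\sum_u a^{*j}(u)\|a_u\|_2\le\tau\|a^{*j}\|_2\|a\|_2\le\tau\psi(2k)^k .
$$
Since $\tau$ is arbitrary, (6) follows.

c) {\it Chains.} Fix a power of two $r$, independent of $n$, and put
$$
L=2r,\qquad h=2(k-2),\qquad s=hr.
$$
A {\it chain} is a sequence of tuples
$$
(c_{i-1},c_i,y_{i,3},\dots,y_{i,k})\in\mathcal R,\qquad i=1,\dots,L.
$$
List the elements $(-1)^{i-1}y_{i,j}$ in the lexicographic order of $(i,j)$ as $z_1,\dots,z_s$. The chain is determined by $(c_0,z_1,\dots,z_s)$. All its tuples have the same sum, so subtraction of consecutive tuples gives
$$
c_0+z_1+\dots+z_{ht}=c_{2t}\in E,\qquad t=1,\dots,r. \eqno(7)
$$
Put $W=a(c_0)a(c_L)\prod_i a(z_i)$, and call the chain {\it good} if $(z_i)$ is quasi-independent. We claim that for large $n$
$$
\sum_{\rm good\ chains}W\ge\tfrac12(\kappa/2)^{2r}. \eqno(8)
$$

Let $\pi$ be the common law of the coordinates under $\mu$. Choose $c_0$ with law $\pi$, and then choose the $i$-th tuple with law $\mu(\,\cdot\mid x_1=c_{i-1})$. Every $c_i$ has law $\pi$, and a given chain has probability
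$$
\beta^{-L}\,W\prod_{i=1}^{L-1}\frac{a(c_i)^2}{\pi(c_i)}. \eqno(9)
$$
Each factor of this product has expectation at most $\|a\|_2^2\le1$. With probability at least $1/2$ their arithmetic mean is at most $2$, and then their product is at most $2^{L-1}$.

Consider one of the fewer than $3^s$ possible nontrivial relations $\sum\sigma_tz_t=0$. Let the $i$-th tuple be the last one involved in it. Given $c_0$ and the earlier tuples, the relation prescribes the value of a nontrivial signed sum of $y_{i,3},\dots,y_{i,k}$. Let $\phi(c)$ be a most likely value of this sum given $c_{i-1}=c$. Averaging over $c_{i-1}$ bounds the probability of the relation by the quantity in (6). Hence the chain is good with probability tending to one.

For large $n$, therefore, with probability at least $1/4$ the chain is good and (9) is at most $\kappa^{-L}2^{L-1}W$. This proves (8).

d) {\it Few reorderings are chains.} Let $t$ be a power of two, let $c\in\Gamma$, and let $Z$ be a quasi-independent set of $ht$ elements. Call an ordering $z_1,\dots,z_{ht}$ of $Z$ admissible if $c+z_1+\dots+z_{hi}\in E$ for $0<i<t$. Let $N(t)$ be the largest possible number of admissible orderings.

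Clearly $N(1)\le h!$. For a set of $2ht$ elements, Lemma 1(A) allows at most $M(2ht)$ values of the midpoint $c+z_1+\dots+z_{ht}$, where $M(v)=52v\psi(2v)^2\le Cv^3$. By quasi-independence, the midpoint determines which elements lie in the first half. Each half is ordered admissibly from its own starting point. Thus
$$
N(2t)\le M(2ht)N(t)^2 .
$$
Iteration gives $N(r)\le C_1^r$, where
$$
C_1=h!\prod_{i\ge1}M(2^ih)^{2^{-i}}<\infty
$$
depends only on $\psi$ and $k$. By (7), at most $C_1^r$ good chains have the same $c_0$ and the same set $Z=\{z_1,\dots,z_s\}$.

e) {\it The contradiction.} The $E$-polynomial $F=\sum a(x)e_x$ is real, $|F|_2\le1$, and $s$ is even. Hence
$$
\psi(s+2)^{s+2}\ge\E F^{s+2}=\sum_{c+z_1+\dots+z_s=c'}a(c)a(c')\prod_i a(z_i).
$$
The pair $(c_0,Z)$ of a good chain supplies $s!$ different terms of this sum, each equal to $W$. Different pairs supply different terms. By (8) and step d),
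$$
\psi(s+2)^{s+2}\ge\tfrac12\,s!\,C_1^{-r}(\kappa/2)^{2r}.
$$
Thus $\psi(hr+2)\ge c\,hr$ for every power of two $r$, with $c>0$ independent of $r$. This contradicts $\psi(p)=o(p)$ and proves (5).

f) {\it The variance.} Define
$$
V_n=\sum_{u\in D}\widehat{f^2}(u)e_u,\qquad v=(a*a)1_D .
$$
The polynomial $V_n$ is real, and $|\hat V_n|\le v$. Let $\nu(x)$ be the number of $u\in D$ with $u-x\in E$. By (3), for each $T$-element set $A\subset D$, fewer than $T$ points $x$ satisfy $A-x\subset E$. So $\nu(x)\ge T$ for at most $T|D|^T$ points. Using $2a(x)a(y)\le a(x)^2+a(y)^2$, we obtain
$$
\|v\|_1=\sum_{x+y\in D}a(x)a(y)\le\sum_xa(x)^2\nu(x)\le T+T|D|^{T+1}\delta^2=T+o(1).
$$

g) {\it The moments.} Now let $k$ be arbitrary. The coefficient $\widehat{f^k}(u)$ is the sum of $\prod_i\hat f(x_i)$ over the $k$-tuples with sum $u$. To each tuple attach the graph on $\{1,\dots,k\}$ in which distinct $i,j$ are joined when $x_i+x_j\in D$. All the following estimates are uniform in $u$.

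The tuples in which some vertex has two neighbours have total weight at most
$$
k^3\|a^{*(k-3)}\|_\infty\sum_{u',u''\in D}\sum_xa(x)a(u'-x)a(u''-x)\le C|D|^2\delta\to0,
$$
where $a^{*0}=1_{\{0\}}$. The tuples whose graph is a given matching with $l<k/2$ edges have weight at most $\|v\|_1^l\|b_{k-2l}\|_\infty$, which tends to zero by (5). This proves (1) for odd powers.

For $k=2q$ there remain the tuples whose graph is a perfect matching. The quantity $(2q-1)!!\,\widehat{V_n^q}(u)$ is the same sum over all tuples, with each tuple counted once for every perfect matching contained in its graph. This multiplicity is $1$ on the remaining tuples, and it is bounded on the two negligible classes. This completes the proof of (1).

Finally, pass to a subsequence along which $V_n$ converges in law to some $V$. Then $|V|\le T$. For any real polynomial $P$, the Fourier coefficients of $P(V_n)^2$ are bounded in $\ell_1$. So (1) with $q=1$ gives
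$$
\E\,VP(V)^2=\lim\E f_n^2P(V_n)^2\ge0 .
$$
By the Weierstrass theorem, $V\ge0$ almost surely. Taking the zero coefficient in (1), we see that the moments of $f_n$ converge to those of $\sqrt V\gamma$. These moments determine the law. $\Box$

{\it Remark 3.} The condition $o(p)$ cannot be replaced by $O(p)$. Bonami [7] proved that
$$
\Lambda_p(E)\le C_d\,p^{d/2} \eqno(10)
$$
for the set of integers $\pm3^{n_1}\pm\dots\pm3^{n_d}$, $0\le n_1<\dots<n_d$, and for the set of products of $d$ distinct Rademacher functions. Take $d=2$ and $f_n=|n^{-1/2}\sum_{i=1}^ne_{3^i}|^2-1$. The nonzero coefficients equal $1/n$, and $|f_n|_2\le1$. By [20] the limit is a centered exponential law, which is not symmetric.

{\bf Corollary 1.} {\it Let $\psi$ be as in Theorem 1. There is a constant $C(\psi)$, and for each $p\ge2$ there is $\delta(p,\psi)>0$, such that
$$
|f|_p\le C(\psi)\sqrt p
$$
whenever $\Lambda_q(E)\le\psi(q)$ for all $q\ge2$ and $f$ is an $E$-polynomial with $|f|_2\le1$, $\|\hat f\|_\infty\le\delta(p,\psi)$.}

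{\bf Proof.} Put $T=T(2\psi)$ and $C(\psi)=3\sqrt T$. If no $\delta$ works for some $p$, take counterexamples $f_n,E_n$ with $\|\hat f_n\|_\infty\to0$. We have $\Lambda_q(E_n\cup-E_n)\le2\psi(q)$, so Theorem 1 applies to the real and imaginary parts of $f_n$. Formula (1) with $q=\lceil p/2\rceil$ gives $\limsup|f_n|_p\le2\sqrt{2pT}<3\sqrt{pT}$, a contradiction. $\Box$

We now introduce the smaller spaces. Given $\psi\in\Psi$ and numbers $2<p_1<p_2<\dots$ with $\sum\psi(p_k)^{-2}<\infty$, put
$$
\|f\|_Y=\|f\|_{G(\psi)}+\Big(\sum_k\frac{|f|_{p_k}^2}{\psi(p_k)^2}\Big)^{1/2}. \eqno(11)
$$
This norm is finite on bounded functions, and it has the Fatou property by monotone convergence. It defines an r.i. space $Y\subset G(\psi)$.

{\bf Lemma 3.} {\it The space $Y$ does not contain $G^0(\psi)$.}

{\bf Proof.} A supporting line of $p\log\psi(p)$ at $p_k$ gives positive numbers $H_k,t_k$ such that $H_kt_k^{1/p}\le\psi(p)$ for all $p\ge2$, with equality at $p_k$. In particular $t_k^{1/2-1/p_k}\le\psi(2)/\psi(p_k)$, so $t_k\le1$ and $t_k\to0$.

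Put $g_k=H_k1_{(0,t_k)}$ and $\rho_k(p)=|g_k|_p/\psi(p)$. Then $\rho_k\le1$, $\rho_k(p_k)=1$, and $\rho_k(p)\to0$ as $p\to\infty$. For $p\le P$ we also have $\rho_k(p)\le\psi(2P)t_k^{1/(2P)}$, which tends to zero as $k\to\infty$. We may therefore choose increasing indices $k_i$ and disjoint intervals such that $\rho_{k_i}\le2^{-i}$ outside the $i$-th interval.

The tail of the series $g=\sum_i i^{-1/2}g_{k_i}$ starting at $i=N$ has $G(\psi)$ norm at most $2N^{-1/2}$. Hence $g\in G^0(\psi)$. But $|g|_{p_{k_i}}\ge i^{-1/2}\psi(p_{k_i})$, so $g\notin Y$. $\Box$

{\bf Theorem 2.} {\it Let $\psi\in\Psi$, $\psi(p)=o(p)$ and $\sup_p\psi(p)/\sqrt p=\infty$. There is an r.i. space $Y\subset G(\psi)$, depending only on $\psi$ and not containing $G^0(\psi)$, such that every $\Lambda(G(\psi))$ set is a $\Lambda(Y)$ set.}

{\bf Proof.} Put $\delta_0=1$ and $p_0=2$. Successively choose $p_k>p_{k-1}$ and $0<\delta_k<\delta_{k-1}$ so that
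$$
\psi(p_k)\ge2^k\max\big(\sqrt{p_k},\,1/\delta_{k-1}\big),\qquad
\delta_k\le\min_{K=1,\dots,k}\delta(p_k,K\psi).
$$
Define $Y$ by (11). By Lemma 3, it does not contain $G^0(\psi)$.

Let $E$ be a $\Lambda(G(\psi))$ set, so that $\Lambda_p(E)\le K\psi(p)$ for some integer $K$. Let $f$ be an $E$-polynomial with $|f|_2=1$. For $k\ge K$ write $f=f_k'+f_k+f_k''$, where the three parts contain the coefficients of modulus in $(\delta_{k-1},\infty)$, $(\delta_k,\delta_{k-1}]$ and $(0,\delta_k]$ respectively. Then
$$
|f_k'|_\infty\le1/\delta_{k-1},\qquad
|f_k|_{p_k}\le K\psi(p_k)|f_k|_2,\qquad
|f_k''|_{p_k}\le C(K\psi)\sqrt{p_k},
$$
the last bound by Corollary 1. Consequently
$$
|f|_{p_k}/\psi(p_k)\le K|f_k|_2+(1+C(K\psi))2^{-k}.
$$
The spectra of the $f_k$ are disjoint, so $\sum|f_k|_2^2\le1$. The ratios with $k<K$ are at most $K$. Thus $\|f\|_Y$ is bounded in terms of $K$ and $\psi$. $\Box$

{\bf Theorem 3.} {\it {\rm(A)} Let $\psi\in\Psi$ and $\psi(p)=o(p)$. Then $G(\psi)$ is the exact range of some set of characters if and only if $\psi(p)\asymp\sqrt p$.

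{\rm(B)} For each integer $d\ge1$, the space $G_{2/d}$ is the exact range of each of the two sets in {\rm(10)}.

In particular, for $m\ge1$ the space $\exp L^m$ is an exact range if and only if $m=1$ or $m=2$.}

{\bf Proof.} Part (B) is essentially known (compare [17], [2]); we include the argument. The sets are $\Lambda(G_{2/d})$ by (10). Suppose that the set of integers is also $\Lambda(Y)$. The polynomials
$$
f_n=\prod_{j=1}^d\Big(n^{-1/2}\sum_{i=1}^ne_{3^{di+j}}\Big)
$$
have $|f_n|_2=1$. By [20] and the Cram\'er--Wold device, they converge in law to a product $\zeta$ of $d$ independent standard complex Gaussian variables. Hence $f_n^*\to\zeta^*$ almost everywhere, and $\zeta^*\in Y$ by the Fatou property.

Requiring every factor to exceed $u^{1/d}$ in modulus gives $\Pp(|\zeta|>u)\ge\exp(-Cu^{2/d})$ for $u\ge1$. So $\log^{d/2}(e/t)$ belongs to $Y$. If $g\in G_{2/d}$, the inequality $g^*(t)\le t^{-1/p}|g|_p$ with $p=2+\log(1/t)$ gives $g^*(t)\le C\log^{d/2}(e/t)$. Thus $G_{2/d}\subset Y$. The Rademacher case is the same, with real Gaussian factors.

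For (A), sufficiency is (B) with $d=1$. Conversely, let $G(\psi)$ be the exact range of $E$. Theorem 2 gives $\psi(p)\le C\sqrt p$. The set $E$ is infinite, because finite sets are $\Lambda(L_\infty)$ and $G(\psi)\ne L_\infty$ by Lemma 3. Lemma 1(B) with $j=1$ now gives $\psi(p)\ge c\sqrt p$. $\Box$

\sect{3. APPLICATIONS TO THE CENTRAL LIMIT THEOREM.}

The variable $V$ in Theorem 1 need not be constant. For example, the sums
$$
n^{-1/2}\sum_{i=1}^n\big(\cos2\pi3^i\omega+\cos2\pi(3^i+1)\omega\big)
$$
have limiting variance $1+\cos2\pi\omega$. When $\Lambda_p(E)=o(p)$, repeated sums of two frequencies are the only obstruction to a normal limit.

{\bf Theorem 4.} {\it Let $E=-E$ and $\Lambda_p(E)=o(p)$. For real $E$-polynomials with $|f_n|_2=1$ and $\|\hat f_n\|_\infty\to0$, the following are equivalent:

{\rm(i)} $f_n$ converges in law to a standard normal variable;

{\rm(ii)} $\E f_n^4\to3$;

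{\rm(iii)} $\max_{u\ne0}|\widehat{f_n^2}(u)|\to0$.

\noindent They hold for all such sequences if and only if}
$$
\sup_{u\ne0}\#\{(x,y)\in E^2:x+y=u\}<\infty. \eqno(12)
$$

{\it Remark 4.} Conditions on two-term equations are known to govern the central limit theorem under the Hadamard gap condition; see Aistleitner and Berkes [1] and the work of Gaposhkin discussed there. The equivalence of (i) and (ii) is an analogue of the fourth moment theorem of Nualart and Peccati [15] for Wiener chaos.

{\bf Proof.} By (1), $\E V_n\to1$ and
$$
\E f_n^4=3+3\sum_{u\ne0}|\hat V_n(u)|^2+o(1).
$$
Since $\|\hat V_n\|_1$ is bounded, the last sum tends to zero exactly when $\max_{u\ne0}|\hat V_n(u)|$ does. By (1) with $q=1$, this proves that (ii) and (iii) are equivalent. Under these conditions $V_n\to1$ in $L_2$, and Theorem 1 gives (i). Conversely, (i) implies (ii) because the sixth moments are bounded.

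Under (12) we have $|\widehat{f_n^2}(u)|\le C\|\hat f_n\|_\infty^2$ for $u\ne0$, so (iii) holds. If (12) fails, take $u_n\ne0$ and finite sets $A_n\subset E\cap(u_n-E)$ with $|A_n|\to\infty$. Let $B_n$ be the union of $\pm A_n$ and $\pm(u_n-A_n)$. Then $f_n=|B_n|^{-1/2}\sum_{x\in B_n}e_x$ satisfies $\widehat{f_n^2}(u_n)\ge1/4$. $\Box$

\sect{4. APPLICATIONS TO RADEMACHER CHAOS.}

Let $\varepsilon_i$ be the Rademacher functions, and put $\varepsilon_S=\prod_{i\in S}\varepsilon_i$ for finite $S\subset\mathbb N$. These are the characters of the Cantor group, and addition in $\Gamma$ is the symmetric difference of sets. By a {\it chaos of order at most $R$} we mean any set of characters $\varepsilon_S$ with $|S|\le R$. In this class there is a gap between every two consecutive half-integer exponents.

{\bf Theorem 5.} {\it Let $R\ge1$ be an integer, and let $\psi\in\Psi$ be equivalent to none of the functions $p^{d/2}$, $d=1,\dots,R$. There is an r.i. space $Y\subset G(\psi)$, not containing $G^0(\psi)$, such that every $\Lambda(G(\psi))$ chaos of order at most $R$ is $\Lambda(Y)$.

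Consequently, for $\psi\in\Psi$, the space $G(\psi)$ is the exact range of a chaos of bounded order if and only if $\psi(p)\asymp p^{d/2}$ for an integer $d\ge1$.}

{\it Remark 5.} A related rigidity of limit laws of polynomials in independent variables was found by Herry, Malicet and Poly [11]. We use instead the following upper bound of Lata\l a [14]. It passes from decoupled Gaussian chaos to Rademacher chaos by the contraction principle and decoupling [9, Theorem 3.1.1]. For a finitely supported array $A=(a_{\bf i})$, vanishing unless $i_1<\dots<i_l$, and for $p\ge2$,
$$
\Big|\sum_{\bf i}a_{\bf i}\varepsilon_{i_1}\cdots\varepsilon_{i_l}\Big|_p
\le C_l\sum_{\mathcal J}p^{|\mathcal J|/2}\|A\|_{\mathcal J}. \eqno(13)
$$
Here $\mathcal J$ runs over the partitions of $\{1,\dots,l\}$, and we may take
$$
\|A\|_{\mathcal J}=\sup\Big\{\sum_{\bf i}|a_{\bf i}|\prod_{J\in\mathcal J}x^J({\bf i}_J):\ x^J\ge0,\ \|x^J\|_2\le1\Big\},
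$$
where ${\bf i}_J=(i_t)_{t\in J}$.

{\bf Proof.} Let $d$ be the largest integer in $[0,R]$ for which $\inf_p\psi(p)/p^{d/2}>0$. Then $\psi(p)/p^{d/2}$ is unbounded. If $d<j\le R$, then $\liminf\psi(p)/p^{j/2}=0$. By Lemma 1(B) and the monotonicity of $\psi$, for each $K$ there is $T$ with the following property: a set with $\Lambda_p\le K\psi(p)$ for all $p$ contains no sum of $j$ sets of size $T$, for any $d<j\le R$.

a) The {\it influence} of $i$ on a polynomial $g$ is $\sum_{S\ni i}|\hat g(S)|^2$. Let $|g|_2\le1$, let all influences of $g$ be at most $\delta$, and let its spectrum be a chaos of order at most $R$ with $\Lambda_q\le K\psi(q)$ for all $q$. We claim that
$$
|g|_p\le C_R\,p^{d/2} \eqno(14)
$$
if $\delta$ is small enough in terms of $p,K,\psi,R$.

Apply (13) to each homogeneous part of $g$ of positive order. The Cauchy--Schwarz inequality gives $\|A\|_{\mathcal J}\le1$. It suffices to show that $\|A\|_{\mathcal J}\to0$ as $\delta\to0$, uniformly in $g$, when $j=|\mathcal J|>d$.

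Put $\tau=\delta^{1/4}$. Each vector $x^J$ has at most $\tau^{-2}$ entries greater than $\tau$. For a fixed ${\bf i}_J$, the sum of $|a_{\bf i}|^2$ over the other indices is at most $\delta$. By Cauchy--Schwarz, the terms involving a large entry contribute at most $j\sqrt\delta/\tau=j\tau$.

The other terms contribute at most $(\prod_J\mu_J)(B)^{1/2}$, where $B$ is the support of $A$ and $\mu_J=(x^J)^21_{\{x^J\le\tau\}}$. The tuples in $B$ are increasing, so a box in $B$ with sides of size $T$ would give a sum of $j$ sets of size $T$ in the spectrum of $g$. There is no such sum. Lemma 2 bounds the contribution by $(jT^2\tau^2)^{1/(2T^j)}$, and (14) follows.

b) Put $\delta_0=1$ and $p_0=2$. Choose $p_k>p_{k-1}$ with
$$
\psi(p_k)\ge2^k\,2^{R/\delta_{k-1}}p_k^{d/2}.
$$
Then choose $0<\delta_k<\delta_{k-1}$ small enough for (14) with $p=p_k$ and $K=1,\dots,k$. Define $Y$ by (11).

Let $E$ be a chaos of order at most $R$ with $\Lambda_p(E)\le K\psi(p)$, where $K$ is an integer. Let $f$ be an $E$-polynomial with $|f|_2=1$, and let $I_k$ be the set of indices whose influence on $f$ exceeds $\delta_k$. The influences sum to at most $R$, so $|I_k|\le R/\delta_k$. Write
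$$
f=f_k+\sum_{S\subset I_{k-1}}\varepsilon_Sg_S,
$$
where $f_k$ consists of the monomials containing an index from $I_k\setminus I_{k-1}$, and the $g_S$ depend only on variables outside $I_k$. Each $g_S$ has order at most $R$, norm $|g_S|_2\le1$ and influences at most $\delta_k$. Its spectrum lies in a translate of $E$. For $k\ge K$, (14) gives
$$
|f|_{p_k}/\psi(p_k)\le K|f_k|_2+C_R2^{-k}.
$$
A monomial occurs in at most $R$ of the $f_k$, so $\sum_k|f_k|_2^2\le R$. Hence $E$ is $\Lambda(Y)$. Lemma 3 and Theorem 3(B) complete the proof. $\Box$

{\it Remark 6.} We do not know whether an arbitrary set of characters can have exact range $\exp L^m$ with $m<1$ and $2/m\notin\mathbb N$. Theorem 5 excludes this only for Rademacher chaos of bounded order.

\sect{REFERENCES}

{\small\noindent
1. C. Aistleitner, I. Berkes. On the central limit theorem for $f(n_kx)$. {\it Probab. Theory Related Fields}, 146 (2010), 267--289.\\
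2. S.V. Astashkin. Rademacher chaos in symmetric spaces. {\it East J. Approx.}, 4 (1998), 311--336.\\
3. S.V. Astashkin, K.V. Lykov. Sparse Rademacher chaos in symmetric spaces. {\it St. Petersburg Math. J.}, 28 (2017), 1--20.\\
4. G.R. Blakley, P. Roy. A H\"older type inequality for symmetric matrices with nonnegative entries. {\it Proc. Amer. Math. Soc.}, 16 (1965), 1244--1245.\\
5. R. Blei. Analysis in Integer and Fractional Dimensions. Cambridge Univ. Press, 2001.\\
6. R. Blei, S. Janson. Rademacher chaos: tail estimates versus limit theorems. {\it Ark. Mat.}, 42 (2004), 13--29.\\
7. A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. {\it Ann. Inst. Fourier}, 20 (1970), 335--402.\\
8. J. Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. {\it Acta Math.}, 162 (1989), 227--245.\\
9. V.H. de la Pe\~na, E. Gin\'e. Decoupling: From Dependence to Independence. Springer, 1999.\\
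10. P. Erd\H os. On extremal problems of graphs and generalized graphs. {\it Israel J. Math.}, 2 (1964), 183--190.\\
11. R. Herry, D. Malicet, G. Poly. Limit distributions for polynomials with independent and identically distributed entries. Preprint, 2024.\\
12. T. K\H ov\'ari, V.T. S\'os, P. Tur\'an. On a problem of K. Zarankiewicz. {\it Colloq. Math.}, 3 (1954), 50--57.\\
13. P.K. Kothari, P. Manohar. An exponential lower bound for linear 3-query locally correctable codes. {\it Proc. 56th ACM Symposium on Theory of Computing}, 2024.\\
14. R. Lata\l a. Estimates of moments and tails of Gaussian chaoses. {\it Ann. Probab.}, 34 (2006), 2315--2331.\\
15. D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. {\it Ann. Probab.}, 33 (2005), 177--193.\\
16. E.I. Ostrovsky. Exponential Orlicz spaces: new norms and applications. arXiv preprint, June 2004.\\
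17. V.A. Rodin, E.M. Semenov. Rademacher series in symmetric spaces. {\it Anal. Math.}, 1 (1975), 207--222.\\
18. W. Rudin. Trigonometric series with gaps. {\it J. Math. Mech.}, 9 (1960), 203--227.\\
19. D. Ryou. A variant of the $\Lambda(p)$-set problem in Orlicz spaces. {\it Math. Z.}, 302 (2022), 2545--2566.\\
20. R. Salem, A. Zygmund. On lacunary trigonometric series. {\it Proc. Nat. Acad. Sci. U.S.A.}, 33 (1947), 333--338.
\par}

\end{document}
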